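# Sharp redundancy bounds for smoothness estimates in soft-threshold denoising via partially decimated wavelet transforms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study soft-thresholding of $N$ periodic samples in Gaussian white noise, with a threshold a fixed factor above the universal one, followed by a weighted average over shifts. The wavelet is a Daubechies wavelet with $D$ vanishing moments and Sobolev exponent $s$. For $s<\sigma<2s$ we ask what fraction of the down-sampling steps must be omitted so that, with probability tending to one, the estimate is at least as smooth in $H^\sigma$ as the signal, for all signals at once. We show that the fraction
$$\theta=\max\Big\{\frac{\sigma-s}{D-s},\ \sigma-s-1\Big\}$$
is necessary, whatever the shifts and weights. If $\theta<1$, every larger fraction suffices. The shifts that achieve this form a Cantor set, and the resulting estimator takes $O(N)$ operations.

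## 1 Introduction

Donoho [5] proved that soft-thresholding in an orthogonal wavelet basis returns, with high probability, a function at least as smooth as the signal. The range of this estimate ends at the regularity of the scaling function $\phi$. Coifman and Donoho [3] improved the reconstructions by averaging over all shifts of the basis, which amounts to omitting every down-sampling step of the pyramid algorithm.

Berkner and Wells [1] extended Donoho's estimate to this translation invariant transform. They also proposed an explanation of its smoother output: averaging replaces $\phi$ by its autocorrelation function $\Phi$. Their Theorem 6.4 enlarges the range to the regularity of $\Phi$, under the hypothesis that thresholding removes all wavelet coefficients. If $s$ is the Sobolev exponent of $\phi$, then $\Phi$ has Hölder exponent $2s$, so the enlarged range lies below $2s$.

Haltmeier and Munk [7] later sharpened the thresholds, both for a fixed number of shifts and for all shifts, with smoothness estimates of Donoho's type. The dependence of the mean squared error on the number of shifts is studied in [8]. To our knowledge, the redundancy needed for a gain in smoothness has not been determined. Are all shifts needed? Could a few well chosen ones suffice?

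We answer these questions for periodic Daubechies systems of every order $D$, the spaces $H^\sigma$ with $s<\sigma<2s$, and thresholds a fixed factor above the universal one. We assume nothing about which coefficients survive. Put
$$\theta=\max\Big\{\frac{\sigma-s}{D-s},\ \sigma-s-1\Big\}. \tag{1}$$
A smoothness estimate valid for all signals at once forces the algorithm to omit $\theta\log_2N-O(1)$ down-sampling steps along some branch. An unweighted average needs at least $cN^\theta$ shifts. Conversely, if $\theta<\theta'<1$, a weighted average over at most $N^{\theta'}$ shifts, omitting at most $\theta'\log_2N$ steps, satisfies the estimate.

Section 2 defines the transforms. Section 3 proves an inequality for the transfer operator of the Daubechies filters. In Section 4 it yields a limit on the cancellation between translates of a wavelet. Section 5 constructs the Cantor sets of shifts. Section 6 introduces the noise and proves the main result, Theorem 6.2. Examples and remarks on its scope follow in Sections 7 and 8.

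## 2 Definition and properties of partially decimated wavelet transforms

Fix $D\ge1$ and put $m=D-1$. The squared modulus of the Daubechies low-pass symbol [4] is $A(\omega)=\cos^{2D}(\omega/2)P(\omega)$, where
$$P(\omega)=p(y),\qquad y=\sin^2(\omega/2),\qquad p(y)=\sum_{k=0}^m\binom{m+k}{k}y^k .$$
It satisfies $A(\omega)+A(\omega+\pi)=1$. Any real spectral factor of $A$ may be used.

Let $N=2^J$. We regard a vector $g\in\mathbb R^N$ as a function on the grid $N^{-1}\mathbb Z/\mathbb Z$ and set
$$\hat g(k)=\frac1N\sum_\xi g(\xi)e^{-2\pi ik\xi},\qquad \|g\|_\sigma^2=\sum_{-N/2<k\le N/2}(1+|k|)^{2\sigma}|\hat g(k)|^2 .$$
For $\sigma>1/2$ this is equivalent, uniformly in $N$, to the least $H^\sigma$-norm of a periodic interpolant of $g$. One inequality comes from trigonometric interpolation, the other from the aliasing formula and Cauchy–Schwarz. Our lower bounds therefore apply to every interpolation of the estimate. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $N$, the level or the signal.

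For a level $0\le j<J$ we always write $n=2^j$. Let $\psi_j$ be the discrete periodic wavelet of that level, normalized by $\|\psi_j\|_0^2=n$. It is supported in an arc of length at most $2D/n$, and
$$|\hat\psi_j(k)|^2=A(\omega/2+\pi)\prod_{l=2}^{J-j}A(\omega/2^l),\qquad \omega=2\pi k/n. \tag{2}$$
The cosine factors in the product satisfy
$$\prod_{l=2}^{J-j}\cos(\omega/2^{l+1})=\frac{\sin(\omega/4)}{2^{J-j-1}\sin(\pi k/N)}. \tag{3}$$
For $i\ge1$ we call $\{2^{i-1}n<|k|\le2^in\}$ the $i$-th *shell*, and $\{|k|\le n\}$ is shell $0$. Since $1\le P(\omega)\le1+C\omega^2$, we obtain
$$|\hat\psi_j(k)|^2\lesssim(|k|/n)^{2D}\ \text{ on shell }0,\qquad |\hat\psi_j(k)|^2\lesssim4^{-iD}\prod_{l=1}^iP(\omega/2^l)\ \text{ on shell }i. \tag{4}$$

The wavelet coefficients of $g$ for all shifts are the grid values of
$$c_j[g](\xi)=\operatorname{Re}\sum_k\hat g(k)\overline{\hat\psi_j(k)}e^{2\pi ik\xi},\qquad \xi\in\mathbb R/\mathbb Z .$$
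Let $\eta_t(x)=\operatorname{sgn}(x)(|x|-t)_+$. A threshold $t$ for the coefficients in the Euclidean orthonormal basis corresponds to the threshold $t_j=t\sqrt{n/N}$ for $c_j$.

Let $\mu$ be a probability measure on the shifts $\{0,\dots,N-1\}$. Thresholding in each shifted basis and averaging with weights $\mu$ gives
$$T_\mu g=\eta_{t_0}(\hat g(0))+\sum_{j=0}^{J-1}\psi_j*\big(\eta_{t_j}(c_j[g])\,\mu^{(j)}\big). \tag{5}$$
Here $\mu^{(j)}$ is the law of $h/N+l/n$ modulo $1$, where $h$ has law $\mu$ and $l$ is independent and uniform on $\{0,\dots,n-1\}$. A point mass gives orthogonal denoising, and the uniform measure gives translation invariant denoising. We call $\mu$ a *plain average of $M$ shifts* if it is the mean of $M$ point masses.

The pyramid algorithm keeps either the even or the odd samples at each step, according to the binary digits of the shift [3, 10]. For a set $H$ of shifts and $h\in H$, define
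$$d_H(h)=\#\{l\ge0:\ \text{some }h'\in H\text{ satisfies }h'-h\equiv2^l \!\!\pmod{2^{l+1}}\}.$$
This counts the steps on the branch of $h$ at which both parities must be kept, that is, at which down-sampling is omitted. Induction on the binary tree of residue classes gives Kraft's equality
$$\sum_{h\in H}2^{-d_H(h)}=1. \tag{6}$$
For $H=\operatorname{supp}\mu$ we put $d(\mu)=\max_h d_H(h)$. Thus $0\le d(\mu)\le J$ and $\#\operatorname{supp}\mu\le2^{d(\mu)}$.

## 3 The transfer operator with forced steps

For $2\pi$-periodic $F\ge0$ define
$$\mathcal LF(\omega)=(PF)(\tfrac\omega2)+(PF)(\tfrac\omega2+\pi),\qquad \mathcal MF(\omega)=\min\{(PF)(\tfrac\omega2),(PF)(\tfrac\omega2+\pi)\}.$$
Both operators are monotone and positively homogeneous. For even $F$ we work on $[0,\pi]$, where the two arguments become $\omega/2$ and $\pi-\omega/2$. Iteration gives
$$\mathcal L^iF(\omega)=\sum_{k\bmod2^i}F\Big(\frac{\omega+2\pi k}{2^i}\Big)\prod_{l=1}^iP\Big(\frac{\omega+2\pi k}{2^l}\Big). \tag{7}$$

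We collect some facts on $p$. We have $p(1/2)=2^m$ and $p(1)=\binom{2D-1}{D}$. The coefficients $a_k$ of $p$ satisfy $(k+1)a_{k+1}=(D+k)a_k$ for $k<m$, and in particular $a_m=2a_{m-1}$ if $m\ge1$. Hence
$$(1-y)p'=D\big(p-p(1)y^m\big),\qquad p'\le2mp\ \text{ on }[0,1],\qquad p'\ge mp\ \text{ on }[0,\tfrac12]. \tag{8}$$
Since the coefficients are positive, $yp'/p$ is increasing, and so
$$m/2\le yp'/p\le m\quad\text{on }[\tfrac12,1]. \tag{9}$$
For $0\le\omega\le\pi/2$ it follows that
$$1-A(\omega)=y^Dp(1-y)\le y\sin^{2m}\omega,\qquad (\log P)'(\omega)\ge\tfrac m2\sin\omega. \tag{10}$$

**Lemma 3.1** *There are $\lambda\in[2^D,4^D/2]$ and a positive even trigonometric polynomial $v$ with $\mathcal Lv=\lambda v$ and $(\log v)''\ge-m/3$.*

Proof: Differentiating $(\log P)'=(yp'/p)\cot(\omega/2)$ gives $(\log P)''\ge-p'/(2p)\ge-m$. A lower bound on $(\log F)''$ is preserved by sums, because sums of log-convex functions are log-convex.

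Consider the positive even trigonometric polynomials $F$ of degree at most $m$ with $F(0)=1$ and $(\log F)''\ge-m/3$. They lie between $e^{-m\pi^2/6}$ and $e^{m\pi^2/6}$ and form a compact convex set. Since $\frac14(m+\frac m3)=\frac m3$, this set is invariant under $F\mapsto\mathcal LF/\mathcal LF(0)$. Brouwer's theorem gives $v$. Finally, $\lambda$ lies between the extreme values of $\mathcal L1$, which are $2^D$ and $p(1)+1$. $\square$

The Sobolev exponent of $\phi$ is given by the spectral radius of $\mathcal L$ [6, 12]:
$$s=\sup\{\sigma:\phi\in H^\sigma\}=D-\log_4\lambda .$$
Thus $1/2\le s\le D/2$. Since $\mathcal L^i1\asymp\lambda^i$, Eqs. (4) and (7) give
$$\max_{\text{shell }i}|\hat\psi_j|^2\lesssim4^{-is},\qquad\sum_{\text{shell }i}|\hat\psi_j|^2\lesssim n4^{-is}. \tag{11}$$

An omitted down-sampling step will replace one factor $\mathcal L$ by $\mathcal M$. To get a sharp exponent we must not lose a constant at each change between the two operators.

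**Theorem 3.2** *There is $c>0$, depending only on $D$, such that every composition $W$ of $k$ factors $\mathcal L$ and any number of factors $\mathcal M$, in any order, satisfies $W1\ge c\lambda^k$.*

Proof: It suffices to find a positive eigenfunction $v$ and a positive continuous $\beta$ with
$$\mathcal Mv\ge\beta,\qquad\mathcal M\beta\ge\beta,\qquad\mathcal L\beta\ge\lambda v. \tag{12}$$
Indeed, by induction $Wv$ then dominates $\lambda^kv$ or $\lambda^k\beta$. All positive continuous eigenfunctions have the same eigenvalue.

*The orders $D\le4$.* If $v$ is nonincreasing and $Pv$ is nondecreasing on $[0,\pi]$, then $\mathcal Mv(\omega)=(Pv)(\omega/2)\ge v(\omega)$, and $\beta=v$ works. For $D=1,2$ take $v=1$, with $\lambda=2,4$. For $D=3$ take $v=1-y/5$, with $\lambda=9$.

For $D=4$ put $\zeta=-\cos\omega$, so that $P=8+14.5\zeta+10\zeta^2+2.5\zeta^3$. If $F=1-\alpha_1\zeta-\alpha_2\zeta^2$, then
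$$\mathcal LF=\big(16+\tfrac U2-\tfrac V4\big)-\tfrac{U-V}2\zeta-\tfrac V4\zeta^2,\qquad U=20-29\alpha_1-16\alpha_2,\quad V=5\alpha_1+20\alpha_2 .$$
On the set $0\le\alpha_2\le0.05$, $2\alpha_2\le\alpha_1\le0.4$ we have $7.6\le U\le20$ and $0\le V\le3$. So this set is invariant after division by the constant term, and it contains an eigenfunction $v$. This $v$ is nonincreasing and $|dv/d\zeta|\le0.5<v$. Also $dP/d\zeta-P=1+(1+\zeta)(5.5-2.5\zeta^2)>0$. Hence $Pv$ is increasing.

*The orders $D\ge5$.* Take $v$ from Lemma 3.1, normalized by $\max v=v(\omega_*)=1$ with $\omega_*\in[0,\pi]$. Let $E=-\log v$. Then $E''\le m/3$, and therefore
$$E(x)\le E(x_0)+\tfrac m6(x-x_0)^2\quad\text{for }x_0\in\{0,\pi,\omega_*\}. \tag{13}$$
On $[0,\pi]$ define
$$R(x)=\tfrac D{12}\big(\tfrac{\pi^2}4-x^2\big),\qquad\beta=\min\{\tfrac54,e^{-R}\},\qquad x_1=\pi/\sqrt{12}.$$
Note that $R(0)=D\pi^2/48$ and $R(x_1)=Dx_1^2/6$.

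*Step 1: $\log P(x)\ge mx^2/4$ on $[0,\pi/2]$, and $\log P(x)\ge Dx^2/4$ on $[0,x_1]$.*

We have $P=A(1-y)^{-D}$ and $-\log(1-y)\ge x^2/4+x^4/96$. By (10), $A\ge1-y$, which proves the first claim. On $[0,x_1]$ the function $\sin^4x/x$ increases to a value below $0.425$. There (10) gives $1-A\le0.046x^4\le0.032$, so $-\log A\le0.048x^4\le Dx^4/96$.

*Step 2: $E\le R$ on $[0,x_1]$.*

As $R$ is concave, a convex upper bound for $E$ need only be checked at $0$ and $x_1$. If $\omega_*\le\pi/3$, the bound $\frac m6(x-\omega_*)^2$ passes this check.

Now let $\omega_*>\pi/3$, so that $E(2\pi/3)\le m\pi^2/54$. The eigenvalue equation at $2\pi/3$ gives
$$\lambda\le p(\tfrac34)+(\tfrac43)^De^{m\pi^2/54}\le2.2\,(\tfrac34)^Dp(1). \tag{14}$$
We verify the second inequality. For $D=5$ its two sides are below $59$ and above $65$. For $D\ge6$, the identity in (8) and the upper bound in (9) give $p(3/4)\le2(3/4)^Dp(1)$. The quantity $(16/9)^De^{m\pi^2/54}/p(1)$ is below $0.18$ for $D=6$ and decreases with $D$.

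Suppose $\omega_*\ge\pi/2$. From $\lambda v(x)\ge(Pv)(\pi-x/2)$ and Eqs. (9), (13), (14) we obtain
$$E(x)\le\log\big(2.2(\tfrac34)^D\big)-2m\log\cos\tfrac x4+\tfrac m{24}(\pi-x)^2 .$$
This bound is convex. At $0$ it is at most $0.501+0.124m\le R(0)$, and at $x_1$ it is at most $0.501\le R(x_1)$.

Suppose $\pi/3<\omega_*<\pi/2$. We have $\lambda v(0)\ge p(1)v(\pi)$ and $\lambda v(\pi)=2^Dv(\pi/2)$. With (14) and $p(1)\le4^D/8$ this gives $E(0)\le E(\pi/2)+D\log(9/8)$. Put $w=\pi/2-\omega_*+x$, so that $x\le w\le1.44$. Applying (13) at $0$ and at $\omega_*$,
$$\tfrac6DE(x)+\tfrac12x^2\le\min\big\{0.707+\tfrac32w^2,\ (\tfrac\pi2-w)^2+\tfrac12w^2\big\}.$$
The first entry is below $\pi^2/8$ for $w\le0.59$, and the second is below $\pi^2/8$ for $0.59\le w\le1.44$. This is the claim.

*Step 3: $Pv\ge5/4$ on $[x_1,\pi]$.*

Step 2 and $E'(x)\le mx/3$ give $E(x)\le0.138+mx^2/6$ for $x\ge x_1$. On $[x_1,2\pi/3]$ it therefore suffices that $G(x)=\log P(x)-mx^2/6$ be at least $0.362$.

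By Step 1, $G(x_1)\ge0.47$, and $G$ increases on $[x_1,1.2]$ by (10). On $[1.2,\pi/2]$, Step 1 gives $G\ge mx^2/12\ge0.48$. On $[\pi/2,2\pi/3]$, Eq. (9) gives
$$G\ge m\big(\log2+\tfrac12\log(2y)-x^2/6\big).$$
This is concave in $x$ and exceeds $0.16m$ at both endpoints.

For $x\in[2\pi/3,\pi]$ we use $(Pv)(\pi)=(\lambda-1)v(0)$ and $\lambda\ge p(3/4)\ge6^{m/2}$. By (9), (13) and Step 2,
$$(Pv)(x)\ge(6^{m/2}-1)\,e^{-D\pi^2/48}(\tfrac34)^me^{-m\pi^2/54}\ge0.79\cdot1.24^m>\tfrac54 .$$

*Step 4: proof of (12).*

For $x\le x_1$, Steps 1 and 2 give $(Pv)(x)\ge(P\beta)(x)\ge e^{-R(2x)}\ge\beta(2x)$. Since $e^{-R(2x_1)}>5/4$ and $P\beta$ is increasing, $P\beta\ge5/4$ on $[x_1,\pi]$. Together with Step 3 this proves the first two inequalities.

As $\mathcal L1\ge\lambda v$, the third follows from
$$P(\pi-x)\big(\beta(\pi-x)-1\big)\ge P(x)\big(1-\beta(x)\big),\qquad0\le x\le\pi/2 .$$
If $\beta(\pi-x)<5/4$, this holds because $P$ is increasing and $e^{-R}$ is convex with value $1$ at $\pi/2$. Otherwise we use that $P/\beta$ increases on $[0,\pi/2]$, by (10). Thus $P(x)\le P(\pi-x)\beta(x)$, and $\beta(1-\beta)\le1/4$ completes the proof. $\square$

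## 4 Lower bounds for sums of translated wavelets

The next theorem says that the rough parts of translates of a wavelet can cancel only to an extent controlled by $d_H$. The proof follows the splitting tree of the fast Fourier transform. That tree, its branching numbers and Kraft's equality are used for sparse Fourier algorithms in [9].

**Theorem 4.1** *Let $0\le\sigma\le D$. For every $H\subset\{0,\dots,N/2-1\}$ and all real $w_h$,*
$$\Big\|\sum_{h\in H}w_h\psi_0(\cdot-h/N)\Big\|_\sigma^2\gtrsim N^{2(\sigma-s)}\sum_{h\in H}w_h^2\,(2/\lambda)^{d_H(h)},$$
*with a constant independent of $H$ and $w$.*

Proof: Put $q(\omega)=\sum w_he^{ih\omega}$. We first show that, for $H\subset\{0,\dots,2^L-1\}$ and $F\ge0$,
$$\mathcal L^L(F|q|^2)\ge\sum_hw_h^2\,2^{d_H(h)}\,W_hF, \tag{15}$$
where $W_h$ consists of $d_H(h)$ factors $\mathcal M$ and $L-d_H(h)$ factors $\mathcal L$.

This is trivial for $L=0$. For $L\ge1$ write $q(\omega)=q_0(2\omega)+e^{i\omega}q_1(2\omega)$. If all elements of $H$ have the same parity $\iota$, then $\mathcal L(F|q|^2)=|q_\iota|^2\mathcal LF$. If both parities occur, the parallelogram law gives
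$$\mathcal L(F|q|^2)\ge2\big(|q_0|^2+|q_1|^2\big)\mathcal MF .$$
The induction hypothesis for $q_0$ and $q_1$ now yields (15).

For odd $k$, Eqs. (2) and (3) give $|\hat\psi_0(k)|^2\gtrsim|k|^{-2D}\prod_{l=2}^JP(2\pi k/2^l)$. Since $\sigma\le D$, Eq. (7) bounds the squared norm below by a constant times $N^{2\sigma-2D}\mathcal L^{J-1}(|q|^2)(\pi)$. Now apply (15), Theorem 3.2 and $\lambda^J=N^{2D-2s}$. $\square$

## 5 Averages over Cantor sets of shifts

In this section we fix a rational $\vartheta\in(0,1)$ and numbers $\sigma'$ and $a\ne1$ with
$$0<\sigma'-s<a<\min\{\vartheta(D-s),\ 1+\vartheta,\ s\}. \tag{16}$$
Let $B$ and $r=\vartheta B$ be large integers, and put $\kappa=\lceil D-s\rceil$. Let $\nu$ be the $\kappa$-fold convolution of the uniform distribution on $\{0,\dots,\lfloor2^r/\kappa\rfloor-1\}$. We define $\mu$ as the law of
$$\sum_{0\le b<\lfloor J/B\rfloor}U_b2^{bB},\qquad U_b\text{ independent with law }\nu. \tag{17}$$
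Only $r$ digits in each block of $B$ can be nonzero, so $d(\mu)\le\vartheta J$. Let $\hat\nu$ be the characteristic function of $\nu$, and put $\mathcal KF=\mathcal L^B(|\hat\nu|^2F)$.

**Lemma 5.1** *If $B$ is large enough, then $\mathcal K1\le\lambda^B4^{-aB}$ and $\max\nu\le2^{(1-a)B}$.*

Proof: The constants in this proof depend only on $D$. For $|\omega'|\le2^r\pi$ we have $|\hat\nu(\omega'/2^r)|\le C(1+|\omega'|)^{-\kappa}$. In formula (7) for $\mathcal L^r(|\hat\nu|^2)$ choose the representatives $\omega'=\omega+2\pi k$ in that range. The products of $P$ with $|\omega'|\le2^i\pi$ add up to at most $C\lambda^i$. Hence
$$\mathcal L^r(|\hat\nu|^2)\le C\sum_{i\le r}\lambda^i4^{-\kappa i}\le Cr,\qquad\mathcal K1\le Cr\lambda^{B-r}.$$
Also $\max\nu\le C2^{-r}$. Both claims now follow from (16). $\square$

We fix such a $B$, and constants may depend on it. Put $\delta_b=2^{bB}/N$, and call $Q=[k\delta_b,(k+1)\delta_b)$ an interval of *generation* $b$. Let $\mu_Q$ be the law of $k\delta_b+\sum_{b'<b}U_{b'}\delta_{b'}$. In generation $0$ it is the point mass at the left endpoint.

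Fix a level $j$, and put $\ell_b=n\delta_b$ and $b_*=\lfloor(J-j)/B\rfloor$, so that $2^{-B}<\ell_{b_*}\le1$. The letter $I$ denotes intervals of generation $b_*$. Then
$$\mu^{(j)}=\sum_I\mu^{(j)}(I)\,\mu_I,\qquad\mu^{(j)}(I)\le1/n. \tag{18}$$

**Lemma 5.2** *Let $Q$ have generation $b\le b_*$, and let $q$ be affine with $|q|\le1$ on $Q$. Then*
$$\|\psi_j*(q\mu_Q)\|_{\sigma'}\lesssim n^{\sigma'+1/2}\,\ell_b^{\,s-\sigma'} .$$

Proof: Write $\ell_b=2^{-i_0}$ and $\omega=2\pi k/n$. The Fourier transform of $\mu_Q$ at $k$ has modulus $\prod_{l=1}^b|\hat\nu(\omega/2^{i_0+lB})|$. On shell $i$ we keep the first $e=\lfloor(i-i_0)_+/B\rfloor$ factors and bound the others by $1$.

For $i\ge i_0$, Eqs. (4) and (7) bound the sum of the squared Fourier coefficients of $\psi_j*\mu_Q$ over the shell by a constant times
$$n4^{-iD}\sup\mathcal L^{i_0}\mathcal K^e\mathcal L^{i-i_0-eB}1\lesssim n4^{-is}4^{-a(i-i_0)} .$$
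For $i<i_0$, Eq. (11) gives the bound $Cn4^{-is}$. Multiplying by $(2^in)^{2\sigma'}$ and summing proves the lemma for $q=1$, since $0<\sigma'-s<a$.

In general, expand $q$ at the left endpoint of $Q$. Then $q\mu_Q$ is a linear combination of $\mu_Q$ and of the measures obtained by weighting with one variable $2^{-r}U_{b'}$. The absolute values of the coefficients sum to at most $1+2\sum_{b'<b}2^r\delta_{b'}/\delta_b\le5$. Such a weight replaces one factor $\hat\nu$ by a function of modulus at most $1$. So at most one $\mathcal K$ becomes $\mathcal L^B$, which costs a constant. $\square$

We next insert thresholded coefficients. Let $\|c\|_I$ be the Hölder norm $C^a$ of $x\mapsto c(x/n)$ on the closure of $nI$. The smoothness of truncated functions was studied in [2, 11]. As in [11] we use piecewise linear approximation, but we measure the error against the Cantor measure.

**Lemma 5.3** *For real $c\in C^a$ and $F=\eta_{t_j}(c)$,*
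$$\|\psi_j*(F\mu_I)\|_{\sigma'}\lesssim n^{\sigma'+1/2}\|c\|_I,\qquad\|\psi_j*(F\mu_I)\|_0\le n^{1/2}\|c\|_I .$$

Proof: The second bound is the triangle inequality. For the first, let $\|c\|_I=1$. For $Q\subset I$ let $q_Q$ be the affine interpolant of $F$ at the endpoints of $Q$, and put $e_Q=\sup_Q|F-q_Q|$. We claim that
$$\sum_{Q\text{ of generation }b}\mu_I(Q)\,e_Q\lesssim(b_*-b+1)\,\ell_b^a. \tag{19}$$
We prove this in the rescaled variable, in which $Q$ has length $\ell_b$. If $a<1$, then $e_Q\le\ell_b^a$ because $\eta_{t_j}$ is a contraction.

Let $a>1$ and $\tau_Q=\sup_Q|c'|$. We always have $e_Q\le\ell_b\tau_Q$. Moreover $e_Q\le\ell_b^a$, unless $|c|=t_j$ somewhere on $\overline Q$ and $\tau_Q>\ell_b^{a-1}$. To each such exceptional $Q$ assign the largest $b'\in[b,b_*]$ with $\tau_Q>\ell_{b'}^{a-1}$. Then $\tau_Q\lesssim\ell_{b'}^{a-1}$, and $c'$ has no zero on the closure of the ancestor $Q'$ of generation $b'$.

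So $|c|=t_j$ has at most two solutions on $\overline{Q'}$, and $Q'$ contains at most four exceptional intervals assigned to $b'$. By Lemma 5.1 each has mass at most $(\ell_b/\ell_{b'})^{a-1}\mu_I(Q')$. Each value of $b'$ thus contributes $O(\ell_b^a)$, which proves (19).

Let $Q^+$ denote the parent of $Q$. Telescoping gives
$$F\mu_I=q_I\mu_I+\sum_{b<b_*}\ \sum_{Q\text{ of generation }b}\mu_I(Q)\,(q_Q-q_{Q^+})\,\mu_Q .$$
Here $|q_I|\le1$ on $I$ and $|q_Q-q_{Q^+}|\le e_{Q^+}$ on $Q$. By Lemma 5.2 and (19), the norm is at most a constant times
$$n^{\sigma'+1/2}\sum_{b\le b_*}(b_*-b+1)\,\ell_b^{\,a+s-\sigma'}\lesssim n^{\sigma'+1/2}.\qquad\square$$

## 6 Denoising with a reduced set of shifts

### 6.1 The noise

We observe $f+z$, where $f\in\mathbb R^N$ and the entries of $z$ are independent $N(0,\varepsilon^2)$ variables. We fix $\gamma>\sqrt2$ and allow any threshold
$$t\ge\gamma\,\varepsilon\sqrt{\log N}. \tag{20}$$
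This includes the threshold of [1]. Fix $\rho$ with $\sqrt2/\gamma<\rho<1$.

**Lemma 6.1** *There are events $\Omega_N$, depending only on $z$ and with probability tending to $1$, on which the following hold.*

1. *$|\hat z(0)|\le t_0$, and $|c_j[z]|\le\rho t_j$ at all grid points and levels.*
2. *For every noninteger $a\in(0,s)$ and all $j$,*
$$\|c_j[z](\cdot/n)\|_{C^a}\le C_a\,t_j\Big(\frac{j+\sqrt{\log N}}{\log N}\Big)^{1/2}.$$

Proof: The first statement is a union bound over $NJ+1$ Gaussian variables.

For the second, let $X_{j,i}$ be the part of $c_j[z]$ with frequencies in shell $i$. By (11) its variance at each point is at most $C\varepsilon^2(n/N)4^{-is}$. By Bernstein's inequality, its supremum is at most twice its maximum modulus over $8\cdot2^{i+j}$ equally spaced points. A union bound shows that, with probability tending to $1$,
$$\|X_{j,i}\|_\infty\le C\varepsilon\sqrt{n/N}\;2^{-is}\big(i+j+\sqrt{\log N}\big)^{1/2}\quad\text{for all }i,j .$$
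Bernstein's inequality also gives $\|X_{j,i}(\cdot/n)\|_{C^a}\lesssim2^{ia}\|X_{j,i}\|_\infty$. Summing over $i$ finishes the proof. $\square$

### 6.2 The number of undecimated levels

The best constant in the smoothness estimate is
$$\Gamma_\sigma(\mu)=\sup_{f\ne0}\frac{\|T_\mu(f+z)\|_\sigma}{\|f\|_\sigma}.$$
As in Donoho's theorem (see [7, Theorem 1.1]), one event has to serve for all signals.

**Theorem 6.2** *Let $D\ge1$ and $s<\sigma<2s$, let $t$ satisfy (20), and define $\theta$ by (1). For large $N$ the following hold on $\Omega_N$.*

*(a) For every probability measure $\mu$ on the shifts,*
$$\Gamma_\sigma(\mu)\ge c\max\Big\{\frac{N^{\sigma-s}}{2^{(D-s)d(\mu)}},\ \frac{N^{\sigma-s-1}}{\#\operatorname{supp}\mu}\Big\}, \tag{21}$$
*with $c>0$ independent of $\mu$ and $N$. For a plain average of $M$ shifts, $2^{d(\mu)}$ may be replaced by $M$. Hence $\Gamma_\sigma(\mu)=O(1)$ requires $d(\mu)\ge\theta J-O(1)$, and for plain averages $M\gtrsim N^\theta$.*

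*(b) If $\theta<\theta'<1$, there are deterministic measures $\mu$ with $d(\mu)\le\theta'J$, and so with at most $N^{\theta'}$ shifts, such that*
$$\|T_\mu(f+z)\|_\sigma\le C\|f\|_\sigma\quad\text{for all }f,$$
*with $C$ independent of $N$. The estimate can be computed in $O(N)$ operations. For $D\le2$ these measures are uniform on their supports.*

Proof of (a): We use sinusoids $f$ of frequency one, chosen so that
$$c_0[f](\xi)=\alpha t_0\cos2\pi(\xi-\varphi),\qquad1\le\alpha\le1.3 .$$
By (2) and (10),
$$|\hat\psi_1(1)|^2=|\hat\psi_0(1)|^2\ge\prod_{l\ge2}\cos^2(\pi/2^l)=4/\pi^2 .$$
Hence $\|f\|_\sigma\asymp t_0$. Since $\sum_j|\hat\psi_j(1)|^2=1$, we also have $|\hat\psi_j(1)|\le|\hat\psi_0(1)|$, and so $|c_j[f]|\le1.3\cdot2^{-j/2}t_j$.

Thresholding therefore removes every level $j\ge1$. For $j$ above a fixed bound this follows from Lemma 6.1(1). For the remaining levels it follows from Lemma 6.1(2) and $1.3/\sqrt2<1$.

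Both $\psi_0$ and $c_0[f+z]$ change sign under a shift by $1/2$. Let $\bar\mu$ be the image of $\mu$ modulo $N/2$, with support $H$. Then $d_H\le d(\mu)$ and
$$T_\mu(f+z)=\sum_{h\in H}\bar\mu_h\,\eta_{t_0}\big(c_0[f+z](h/N)\big)\,\psi_0(\cdot-h/N). \tag{22}$$

*The first bound.* Take $\alpha=1.3$ and the sixteen phases $\varphi\in\frac1{16}\mathbb Z/\mathbb Z$. Since $c_0[z]=o(t_0)$, for each $h$ one of these phases makes the thresholded coefficient at least $0.2t_0$. Adding the sixteen inequalities from Theorem 4.1 gives
$$\Gamma_\sigma(\mu)^2\gtrsim N^{2(\sigma-s)}S,\qquad S=\sum_h\bar\mu_h^2\,(2/\lambda)^{d_H(h)} .$$
As $\lambda\ge2$ and $\sum\bar\mu_h^2\ge2^{-d(\mu)}$, we have $S\ge\lambda^{-d(\mu)}=4^{-(D-s)d(\mu)}$.

For a plain average, $\bar\mu_h\ge1/M$ and $\#H\le M$. If $D\ge2$, then $e=\log_2\lambda\ge2$, and Jensen's inequality with (6) gives
$$S\ge M^{-2}\sum_h\big(2^{-d_H(h)}\big)^{e-1}\ge M^{-2}(\#H)^{2-e}\ge M^{-2(D-s)} .$$
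If $D=1$, then $S=\sum\bar\mu_h^2\ge1/M$, which is the same bound.

*The second bound.* If $s\le1$, then $\sigma-s<1$, and the bound follows from $\Gamma_\sigma(\mu)\ge1$. To see the latter, let the amplitude of $f$ tend to infinity. So let $s>1$. Then $\|c_0[z]\|_{C^1}=o(t_0)$.

Choose $h_0$ with $\bar\mu_{h_0}\ge1/\#\operatorname{supp}\mu$. Take $\alpha=1.2$, and choose $\varphi$ so that $c=c_0[f+z]$ equals $t_0$ at $h_0/N$. Let $f_\pm$ have the same phase and $\alpha=1.2\pm1/N$. By (22),
$$T_\mu(f_++z)+T_\mu(f_-+z)-2T_\mu(f+z)=\sum_hw_h\psi_0(\cdot-h/N).$$
Because $\eta_{t_0}$ is piecewise linear, $w_h\ne0$ only if $\big||c(h/N)|-t_0\big|<t_0/N$.

Such points lie in the four arcs where $0.8\le|\cos2\pi(\xi-\varphi)|\le0.9$. On each arc $c$ has constant sign and $|c'|\ge3t_0$, so each arc contains at most one of them. Moreover $|w_{h_0}|\ge0.8\,\bar\mu_{h_0}t_0/N$. Theorem 4.1, applied to this set of at most four shifts, gives $\Gamma_\sigma(\mu)\gtrsim N^{\sigma-s-1}\bar\mu_{h_0}$.

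Proof of (b): Choose a rational $\vartheta\in(\theta,\theta')$. By (1) and $\sigma<2s$, there are $\sigma'>\sigma$ and $a\ne1$ satisfying (16). Note that $\sigma'<2s\le D$. Take $\mu$ from (17), and let $g_j$ be the term of level $j$ in (5).

An interval $I$ contributes to $g_j$ only if $|c_j[f+z]|>t_j$ at one of its grid points. At that point $|c_j[f]|\ge(1-\rho)t_j$. By Lemma 6.1(2), every contributing interval therefore satisfies
$$\|c_j[f+z]\|_I\lesssim\|c_j[f]\|_I .$$

Put $S_j^2=n^{-1}\sum_I\|c_j[f]\|_I^2$. Apply the local embedding $H^{s+1/2}\subset C^a$ on the rescaled circle $\mathbb R/n\mathbb Z$ and sum over the intervals. With (4) and (11) this gives
$$S_j^2\lesssim\sum_k\Big(1+\frac{|k|}n\Big)^{2s+1}|\hat\psi_j(k)\hat f(k)|^2\lesssim\sum_k\min\Big\{\Big(\frac{|k|}n\Big)^{2D},\frac{|k|}n\Big\}|\hat f(k)|^2 .$$
Since $1/2<\sigma<D$, it follows that
$$\sum_j4^{j\sigma}S_j^2\lesssim\|f\|_\sigma^2. \tag{23}$$

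For $1\le i\le J$ let $\Delta_i$ be the difference of order $D$ with step $2^{-i}$. Then $\|\Delta_ig\|_0\lesssim\min\{\|g\|_0,2^{-i\sigma'}\|g\|_{\sigma'}\}$. Split $g_j$ into pieces according to (18). Their supports have bounded overlap, and this remains true after applying $\Delta_i$. Lemma 5.3 yields
$$\|\Delta_ig_j\|_0\lesssim\min\{1,2^{(j-i)\sigma'}\}\,S_j .$$

For every $0<|k|\le N/2$ some $i$ has $1/4<|k|2^{-i}\le1/2$. As the $g_j$ have mean zero,
$$\Big\|\sum_jg_j\Big\|_\sigma^2\lesssim\sum_i4^{i\sigma}\Big(\sum_j\|\Delta_ig_j\|_0\Big)^2\lesssim\sum_j4^{j\sigma}S_j^2 .$$
The last step is Young's inequality, using $0<\sigma<\sigma'$. The constant term in (5) is at most $|\hat f(0)|$ in modulus. With (23) the estimate follows.

After $l$ steps, the pyramid algorithm holds one array of length $N2^{-l}$ for each residue class of $\operatorname{supp}\mu$ modulo $2^l$. There are at most $2^{\vartheta l+r}$ such classes. The inverse transform runs through the same tree with the conditional weights. The total cost is $O(N\sum_l2^{(\vartheta-1)l})=O(N)$. Finally, $\kappa=1$ for $D\le2$, so that $\nu$ and $\mu$ are uniform on their supports. $\square$

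The two terms of (1) have different origins. The first comes from the filter: one omitted down-sampling step can reduce the roughness by at most the factor $2^{D-s}$. The second comes from the corner of $\eta_t$, which can single out one shift, with a coefficient of relative size $1/N$.

## 7 Examples

For the first three orders the eigenvalue $\lambda$ is explicit, and the first term of (1) is the larger one throughout the range.

| $D$ | $s$ | range of $\sigma$ | $\theta$ |
|---|---|---|---|
| 1 | $1/2$ | $(1/2,\,1)$ | $2\sigma-1$ |
| 2 | $1$ | $(1,\,2)$ | $\sigma-1$ |
| 3 | $3-\log_23$ | $(1.415\ldots,\,2.830\ldots)$ | $1-(3-\sigma)/\log_23$ |

The experiments in [1] use $D=3$. For this wavelet, the critical fraction of undecimated levels for an estimate in $H^2$ is $1-1/\log_23\approx0.369$. For $D=5$, where $s\approx2.10$ by [6], both terms occur: the second takes over at $\sigma-s\approx1.53$.

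## 8 Concluding remarks

Theorem 6.2 determines the critical fraction of undecimated levels for every Daubechies order in the range $s<\sigma<2s$. We have not decided whether the fraction $\theta$ itself suffices.

If one counts shifts instead, the theorem gives the exact exponent for plain averages when $D\le2$. It also does so for weighted averages whenever $\theta<1$ and the second term of (1) dominates. Elsewhere it does not exclude that very unequal weights on an unbalanced tree use fewer shifts, or that plain averages need more.

The signal used for the second bound in (21) depends on the noise, so that bound concerns estimates which hold for all signals on one event. Since all test signals are sinusoids, the necessary exponent $\theta$ carries over by embedding to $B^\sigma_{p,q}$ and $F^\sigma_{p,q}$ with $p\ge2$. We do not claim that it is sharp for $p\ne2$.
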